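# A SHORT CONVERGENCE PROOF FOR AN INERTIAL EXTRAGRADIENT METHOD FOR QUASIMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the self-adaptive inertial extragradient method of [1], under the parameter conditions of that paper, converges strongly to the minimum-norm solution of the dual variational inequality. The dual problem is assumed solvable. The operator is Lipschitz continuous and quasimonotone on a real Hilbert space, and is sequentially weakly continuous and nonvanishing on the feasible set. The proof rests on one recursion and one lower limit, and it needs no preliminary bound on the iterates. An example shows that quasimonotonicity on the feasible set alone is not enough, and we give an additional condition under which it is.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $F:H\to H$. We consider the variational inequality

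$$\text{find } p\in C \text{ with } \langle Fp,x-p\rangle\ge 0\quad\forall x\in C, \tag{1}$$

and its dual,

$$\text{find } p\in C \text{ with } \langle Fx,x-p\rangle\ge 0\quad\forall x\in C. \tag{2}$$

Write $S$ and $S_D$ for their solution sets. Continuity of $F$ gives $S_D\subset S$, and the inclusion can be strict for quasimonotone $F$ [12].

Korpelevich's extragradient method [5] is the classical projection method for monotone problems. For quasimonotone problems, Ye and He [12] gave a convergent method in finite dimensions, and Liu and Yang [6] obtained weak convergence in Hilbert space with self-adaptive step sizes. The authors of [1] combine such step sizes with inertia and a vanishing contraction towards the origin. They prove strong convergence to the element $x^*$ of $S_D$ of least norm.

Their proof has two long parts. The first identifies weak limits of approximate solutions, using nested case distinctions and a test point that changes with the iteration. The same argument appears in recent work [8, Lemma 4.3]. The second bounds the iterates, derives two separate recursions, and shows that $x_{n+1}-x_n\to0$ along suitable subsequences. It concludes with a lemma of Saejung and Yotkaew [9], which is based on the technique of Maingé [7]. A related lemma is used in [3, Lemma 3.1].

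**Question.** Can the theorem be proved directly, without these case distinctions and auxiliary steps?

We show that it can, by making two changes.

1. **A fixed test point.** To identify a weak limit $q$, we test at $x+tFq$, which does not depend on the iteration. This removes the case distinctions.
2. **An exact expansion.** We expand $\|\theta_nx_n-x^*\|^2$ exactly and keep its negative term. This term and the rescaled residual form one nonnegative quantity $Q_n$. A bound on $Q_n$ along a subsequence makes the iterates bounded and the residual vanish there, so $\liminf Q_n\ge\|x^*\|^2$. Convergence follows by iterating a single inequality.

The boundedness step, the second recursion, the estimate of $x_{n+1}-x_n$ and the lemmas of [7, 9] are all dispensed with. The restriction $\lambda\le\frac12$ on the relaxation parameter in [1] is also removed.

Several ingredients are known, and we reprove them for completeness. Lemma 3.1 combines the step-size argument of [6] with Korpelevich's estimate. Lemma 3.2 is, as a statement, taken from [1] and goes back to [6]. Perturbing a test point to obtain a strict inequality is a classical device for quasimonotone operators; see [2, 4]. Our last step is the usual proof of Xu's lemma [11, Lemma 2.5].

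Dividing the residual by the contraction parameter is also a known device. We recall it from work on split fixed point problems, in particular that of Wang and Xu [10]. In its usual form it is paired with the term $\langle x^*,x^*-x_{n+1}\rangle$, which still calls for a bound on the iterates and for control of $x_{n+1}-x_n$. The second change above avoids both.

One hypothesis needs comment. Condition 3.4 of [1] is printed as quasimonotonicity "on $C$". However, Definition 2.1 of [1], the announcement of the result in its introduction, and the proof of its Lemma 3.2 all use quasimonotonicity on $H$. We prove the theorem with this latter hypothesis. With "on $C$" read literally, the statement is false (Example 3.1), and Proposition 3.1 gives a corrected version.

Sect. 2 lists the textbook facts we use. Sect. 3 contains the algorithm, the proof, and the discussion of quasimonotonicity on $C$.

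## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The metric projection $P_C$ satisfies

$$\langle u-P_Cu,\;x-P_Cu\rangle\le0\qquad\forall u\in H,\ x\in C. \tag{3}$$

For $u,v\in H$ and $t\in[0,1]$,

$$\|tu+(1-t)v\|^2=t\|u\|^2+(1-t)\|v\|^2-t(1-t)\|u-v\|^2. \tag{4}$$

**Definition 2.1.** The mapping $F$ is *quasimonotone on* $D\subset H$ if

$$\langle Fu,v-u\rangle>0\ \Longrightarrow\ \langle Fv,v-u\rangle\ge0\qquad\forall u,v\in D.$$

The set $S_D$ is closed and convex, since each inequality in (2) is affine and continuous in $p$. If nonempty, it therefore has a unique element of least norm. For continuous $F$, the inclusion $S_D\subset S$ follows by testing (2) at $p+t(x-p)$, dividing by $t$, and letting $t\downarrow0$.

## 3. The Main Results

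The method of [1] is as follows.

**Algorithm 3.1.**

**Initialization:** Choose $x_0,x_1\in H$, $\tau_1>0$ and $\lambda,\mu\in(0,1)$. Choose $\alpha_n,\gamma_n\ge0$ and $\theta_n\in(0,1)$ with

$$\sum_{n=1}^\infty\gamma_n<\infty,\qquad \theta_n\to1,\qquad\sum_{n=1}^\infty(1-\theta_n)=\infty .$$

**Iterative Steps:** For $n\ge1$, compute

$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1}), & y_n&=P_C(w_n-\tau_nFw_n),\\
z_n&=P_C(w_n-\tau_nFy_n), & x_{n+1}&=(1-\lambda)\theta_nx_n+\lambda z_n,
\end{aligned}$$

and

$$\tau_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|Fw_n-Fy_n\|},\ \tau_n+\gamma_n\right\}, \tag{5}$$

where the quotient is read as $+\infty$ if $Fw_n=Fy_n$.

In [1] the method halts when $y_n=w_n$, since $w_n$ then solves (1). We do not need this test. Every infinite sequence generated in [1] is also generated by Algorithm 3.1.

### 3.1. Strong convergence

We work under four hypotheses.

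**Condition 3.1.** $S_D\neq\emptyset$.

**Condition 3.2.** $F$ is $L$-Lipschitz continuous on $H$ for some $L>0$.

**Condition 3.3.** If $u_n\in C$ and $u_n\rightharpoonup u$, then $Fu_n\rightharpoonup Fu$.

**Condition 3.4.** $F$ is quasimonotone on $H$.

**Lemma 3.1.** *Under Conditions 3.1 and 3.2, $\inf_n\tau_n>0$, and for all large $n$,*

$$\|z_n-p\|^2\le\|w_n-p\|^2-(1-\mu)\|w_n-y_n\|^2\qquad\forall p\in S_D. \tag{6}$$

*Proof.* By (5) and induction, $\tau_n\ge\min\{\tau_1,\mu/L\}$. The sequence $\tau_n-\sum_{k<n}\gamma_k$ is nonincreasing and bounded below. Hence $\tau_n$ has a positive limit, and $\tau_n/\tau_{n+1}\to1$. Since $\mu^2<\mu$, (5) gives, for large $n$,

$$\tau_n^2\|Fw_n-Fy_n\|^2\le\mu^2\frac{\tau_n^2}{\tau_{n+1}^2}\|w_n-y_n\|^2\le\mu\|w_n-y_n\|^2. \tag{7}$$

Fix such an $n$ and drop the index. By (3) and (2),

$$\langle w-\tau Fy-z,\,p-z\rangle\le0,\qquad\langle w-\tau Fw-y,\,z-y\rangle\le0,\qquad\tau\langle Fy,\,p-y\rangle\le0 .$$

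Adding these and doubling, we obtain

$$2\langle w-z,p-z\rangle+2\langle w-y,z-y\rangle\le2\tau\langle Fw-Fy,z-y\rangle\le\tau^2\|Fw-Fy\|^2+\|z-y\|^2 .$$

The left side equals $\|z-p\|^2-\|w-p\|^2+\|w-y\|^2+\|z-y\|^2$, so (7) yields (6). $\square$

**Lemma 3.2.** *Let Conditions 3.1–3.4 hold. Suppose that $w_n\rightharpoonup q$ and $\|w_n-y_n\|\to0$ along a subsequence. Then $q\in C$, and if $Fq\ne0$, then $q\in S_D$.*

*Proof.* All limits in $n$ are taken along the subsequence. We have $y_n\rightharpoonup q$, so $q\in C$ and $Fy_n\rightharpoonup Fq$. Fix $x\in C$. By (3), $\langle Fw_n,x-y_n\rangle\ge\tau_n^{-1}\langle w_n-y_n,x-y_n\rangle$, and therefore

$$\langle Fy_n,x-y_n\rangle\ge-(L+\tau_n^{-1})\|w_n-y_n\|\,\|x-y_n\|\longrightarrow0. \tag{8}$$

Suppose $Fq\neq0$, and put $u_t=x+tFq$ for $t>0$. By (8),

$$\liminf_n\,\langle Fy_n,u_t-y_n\rangle\ge t\|Fq\|^2>0 .$$

Quasimonotonicity gives $\langle Fu_t,u_t-y_n\rangle\ge0$ for large $n$. Letting $n\to\infty$ and then $t\downarrow0$, we get $\langle Fx,x-q\rangle\ge0$. $\square$

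**Theorem 3.1.** *Let Conditions 3.1–3.4 hold, let $Fx\ne0$ for every $x\in C$, and suppose that*

$$\lim_{n\to\infty}\frac{\alpha_n}{1-\theta_n}\|x_n-x_{n-1}\|=0. \tag{9}$$

*Then the iterates $x_n$ of Algorithm 3.1 converge strongly to the least-norm element $x^*$ of $S_D\subset S$.*

*Proof.* Put

$$a_n=\|x_n-x^*\|^2,\qquad\varepsilon_n=(1-\lambda)(1-\theta_n),\qquad d_n=\|w_n-x_n\|,$$

$$Q_n=\theta_n\|x_n\|^2+\frac{\lambda(1-\mu)}{\varepsilon_n}\|w_n-y_n\|^2 .$$

Then $\varepsilon_n\in(0,1)$, $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. By (9), $d_n/\varepsilon_n\to0$.

**Claim 1.** *For all large $n$,*

$$a_{n+1}\le(1-\varepsilon_n)a_n+\varepsilon_n\big(\|x^*\|^2-Q_n\big)+d_n(a_n+1+d_n). \tag{10}$$

Identity (4), with $u=x_n-x^*$, $v=-x^*$ and $t=\theta_n$, reads

$$\|\theta_nx_n-x^*\|^2=\theta_na_n+(1-\theta_n)\big(\|x^*\|^2-\theta_n\|x_n\|^2\big).$$

Since $\|w_n-x^*\|\le\sqrt{a_n}+d_n$ and $2\sqrt{a_n}\le a_n+1$, inequality (6) gives

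$$\|z_n-x^*\|^2\le a_n+d_n(a_n+1+d_n)-(1-\mu)\|w_n-y_n\|^2 .$$

Insert both into the convexity bound $a_{n+1}\le(1-\lambda)\|\theta_nx_n-x^*\|^2+\lambda\|z_n-x^*\|^2$. As $\lambda d_n\le d_n$, this gives (10).

**Claim 2.** $\liminf_n Q_n\ge\|x^*\|^2$.

We may assume that $\ell=\liminf_n Q_n$ is finite. Take a subsequence along which $Q_n\to\ell$. Both terms of $Q_n$ are nonnegative, $\theta_n\to1$ and $\varepsilon_n\to0$. Hence, along this subsequence, $x_n$ is bounded and $\|w_n-y_n\|\to0$. Along a further subsequence $x_n\rightharpoonup q$, and $w_n\rightharpoonup q$ because $d_n\to0$. Lemma 3.2 gives $q\in S_D$. Thus, along that subsequence,

$$\|x^*\|^2\le\|q\|^2\le\liminf_n\theta_n\|x_n\|^2\le\ell .$$

**Claim 3.** $a_n\to0$.

Let $\delta>0$. By Claim 2 and $d_n/\varepsilon_n\to0$, there is an $N$ such that, for $n\ge N$, inequality (10) holds and

$$d_n\le\frac{\varepsilon_n}2,\qquad\|x^*\|^2-Q_n+\frac{d_n(1+d_n)}{\varepsilon_n}\le\frac\delta2 .$$

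For these $n$, (10) yields

$$a_{n+1}-\delta\le\Big(1-\frac{\varepsilon_n}2\Big)(a_n-\delta)\le\dots\le(a_N-\delta)\prod_{k=N}^n\Big(1-\frac{\varepsilon_k}2\Big).$$

The product tends to $0$ because $\sum\varepsilon_k=\infty$. So $\limsup_n a_n\le\delta$, and $\delta>0$ was arbitrary. $\square$

**Remark 3.1.** Theorem 3.1 contains the theorem of [1], with quasimonotonicity on $H$ as in the proof given there. We have used neither $\lambda\le\frac12$ nor the inclusion $F(C)\subset C$ written in Condition 3.2 of [1].

### 3.2. Quasimonotonicity on the feasible set only

This subsection is not needed for the proof above. We first show that $H$ cannot simply be replaced by $C$ in Condition 3.4.

**Example 3.1.** Let $H=\mathbb R^2$, $C=[-1,1]\times\{1\}$ and $F(s,t)=(|s|,1)$. Then $F$ is $1$-Lipschitz, satisfies Condition 3.3, never vanishes, and maps $C$ into $C$. It is quasimonotone on $C$, because $|s|(s'-s)>0$ implies $|s'|(s'-s)\ge0$. A point $(r,1)\in C$ lies in $S_D$ exactly when $|s|(s-r)\ge0$ for all $s\in[-1,1]$. Hence $S_D=\{(-1,1)\}$.

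Take $x_0=x_1=(0,0)$ and $\alpha_n=0$, so that (9) holds. The other parameters may be any admissible ones. If $x_n=(0,t_n)$ with $0\le t_n<1$, then $y_n=z_n=(0,1)$. It follows that $x_{n+1}=(0,t_{n+1})$, where

$$t_{n+1}=(1-\lambda)\theta_nt_n+\lambda\in[0,1).$$

By induction, the stopping test $y_n=w_n$ is never met and all iterates lie on the vertical axis. They therefore do not converge to $(-1,1)$.

In this example the point $(0,1)$ belongs to the set of trivial solutions

$$S_T=\{q\in C:\ \langle Fq,x-q\rangle=0\ \ \forall x\in C\},$$

and its norm is smaller than that of $x^*$. Such points are the only possible obstruction.

**Proposition 3.1.** *Let Conditions 3.1–3.3 and (9) hold, and let $F$ be quasimonotone on $C$. Let $x^*$ be the least-norm element of $S_D$. If $\|q\|\ge\|x^*\|$ for every $q\in S_T$, then the iterates of Algorithm 3.1 converge strongly to $x^*$. This applies, in particular, if $F$ does not vanish on $C$ and $C$ lies in no closed hyperplane.*

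*Proof.* Condition 3.4 and the nonvanishing of $F$ were used only to obtain $\|q\|\ge\|x^*\|$ for the weak limit $q\in C$ in Claim 2. If $q\in S_T$, this inequality is now assumed.

Otherwise $\langle Fq,\cdot\rangle$ is not constant on $C$, so there are $u,v\in C$ with $\langle Fq,u-v\rangle>0$. For $x\in C$ and $t\in(0,1)$, put $u_t=(1-t)x+tu\in C$. Applying (8) at the point $(1-t)x+tv\in C$ gives

$$\liminf_n\,\langle Fy_n,u_t-y_n\rangle\ge t\langle Fq,u-v\rangle>0 .$$

Quasimonotonicity on $C$ gives $\langle Fu_t,u_t-y_n\rangle\ge0$ for large $n$. Letting $n\to\infty$ and then $t\downarrow0$ shows that $q\in S_D$, so again $\|q\|\ge\|x^*\|$.

For the last assertion, a point $q\in S_T$ with $Fq\ne0$ would place $C$ in a closed hyperplane. Hence $S_T=\emptyset$ in that case. $\square$

## 4. Conclusions

Under Conditions 3.1–3.4, condition (9) and the nonvanishing of $F$ on $C$, the strong convergence theorem of [1] follows from the extragradient estimate, a fixed perturbation of the test point, and the single recursion (10). The proof works for every $\lambda\in(0,1)$. If $F$ is quasimonotone only on $C$, the conclusion can fail, but it holds whenever no trivial solution has smaller norm than $x^*$.
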